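\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}{k_{\mathrm{last}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\algo}{\textsc{Clip-LSVI-UCB}}

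\title{Heavy-Tailed Rewards in Reinforcement Learning with Function Approximation:
Short Proofs of Instance-Dependent Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Zhong, Wang and Yang (2023) proved a self-normalized concentration
inequality for adaptive Huber regression under $(1+\epsilon)$-th moment
conditions. From it they derived instance-dependent regret bounds for linear
bandits and linear Markov decision processes (MDPs). We give short,
self-contained proofs of these guarantees. We first prove their concentration
theorem for the same estimator, with smaller constants, from one deterministic
inequality and one scalar supermartingale. Their bandit theorem follows. We then
prove their MDP bound
$\tO(d\sqrt{H\cU^*}K^{\frac1{1+\epsilon}}+d\sqrt{H\cV^*K})$, with smaller
lower-order terms and fewer assumptions, for a simpler efficient algorithm. It
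solves one ridge regression per step, with weights that ignore the noise level.
Variance estimators, moment estimators and pessimistic value functions are not
needed.
\end{abstract}

\section{Introduction}

Heavy-tailed rewards complicate reinforcement learning (RL) because a few large
observations can move a least-squares estimate far from the truth. Huang, Zhong,
Wang and Yang~\cite{huang} showed that efficient learning in linear bandits and
linear MDPs remains possible, with regret governed by the central moments of the
instance. Their main technical theorem is a confidence bound for adaptive Huber
regression, and its main application is a regret bound for linear MDPs.

Both proofs are long. The confidence bound uses a uniform lower bound on the
Hessian, three martingale estimates and an induction on good events. The MDP
proof, like that of LSVI-UCB++~\cite{he23}, weights each sample by an estimate
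of its noise level. Those estimates need their own regressions and confidence
bounds, which in turn depend on the weights. The recent variance-dependent
analysis of~\cite{zhao26} retains this structure, even with known rewards. This
leads us to ask:
\begin{center}
\emph{Can the same guarantees be proved without a curvature analysis,\\
and without estimating the noise level of individual samples in the MDP?}
\end{center}
They can. Our contributions are the following.
\begin{itemize}
\item We prove the concentration theorem of~\cite{huang} with the estimator and
all its parameters unchanged (Theorem~\ref{thm:huber}). The constants $3$ and
$24$ in the radius become $1$ and $14$, and the failure probability $3\delta$
becomes $\delta$. Each outlier is charged a constant inside the same
supermartingale that controls the other samples. The regret bound of their
algorithm \textsc{Heavy-OFUL} follows (Theorem~\ref{thm:bandit}).
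\item We prove their MDP regret bound, lower-order terms included, for a simpler
algorithm, \algo{} (Theorem~\ref{thm:mdp}). Each sample is weighted by the
inverse of its uncertainty and by nothing else. The uncertainties then sum to
$O(d\log K)$, and the confidence radius is computed from observed sums of
squares. We do not need their assumption that the central moments are linear in
the features.
\end{itemize}
The MDP result concerns our algorithm: we do not analyze their
\textsc{Heavy-LSVI-UCB}, and we do not revisit their lower bound.
Table~\ref{tab} compares what the different MDP proofs must control. The only
concentration result that we quote is Ville's inequality.

\begin{table}[t]
\centering\small
\caption{Ingredients of regret proofs for linear MDPs.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Regressions} & \textbf{Per-sample} & \textbf{Pessimistic} & \textbf{Heavy}\\
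 & \textbf{per step} & \textbf{variances?} & \textbf{values?} & \textbf{tails?}\\
\hline
LSVI-UCB++ \cite{he23} & 3 & Yes & Yes & No\\
\textsc{Heavy-LSVI-UCB} \cite{huang} & 5 & Yes & Yes & Yes\\
VA-LSVI-UCB++ \cite{zhao26} & 3 & Yes & Yes & No\\
\algo{} (this paper) & 1 & No & No & Yes\\
\hline
\end{tabular}
\end{table}

\paragraph{Road Map}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre}
fixes the models. Sections~\ref{sec:huber}--\ref{sec:mdp} state the results for
regression, bandits and MDPs. Appendices~\ref{app:huber}--\ref{app:mdp} prove
them in that order, using the lemmas of Appendix~\ref{app:aux}.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The ball of radius
$r$ in $\RR^d$ is $\cB_d(r)$, and $x_{[a,b]}$ is the point of $[a,b]$ nearest to
$x$. For a matrix, $\|\cdot\|$ is the operator norm. Given a filtration, $\EE_t$
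denotes conditional expectation at time $t$. The symbol $\tO$ hides logarithmic
factors. For $\epsilon,\epsilon'\in(0,1]$ we put
\[
p=1+\epsilon,\qquad p'=1+\epsilon',\qquad
\alpha=\frac{1-\epsilon}{2(1+\epsilon)}=\frac1p-\frac12 .
\]

\section{Related Work}\label{sec:related}

\paragraph{Robust regression and heavy-tailed rewards}
Adaptive Huber regression is due to Sun, Zhou and Fan~\cite{sun}. Li and
Sun~\cite{li} adapted it to sequential data with finite variance, and
\cite{huang} extended it to $\epsilon<1$. Wang et al.~\cite{wang} obtain a
radius of the same order for a different, one-pass estimator through a
mirror-descent analysis. Truncating rewards in bandits goes back to Bubeck,
Cesa-Bianchi and Lugosi~\cite{bubeck}.

\paragraph{Self-normalized concentration}
Controlling a vector martingale through a smooth function of its norm is the
method of Pinelis~\cite{pinelis}. Martinez-Taboada, Gonzalez and
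Ramdas~\cite{martinez} combine his inequality with the monotonicity of the design
matrix to treat light-tailed self-normalized sums. This is the closest precedent
for Lemma~\ref{lem:path}, which is an elementary pathwise version of the same
idea. For a fixed norm, pathwise reductions to scalar martingales appear
in~\cite{rakhlin,cutkosky}.

\paragraph{Uncertainty weights and empirical radii}
Inverse-uncertainty weights, capped at a constant, were introduced by He et
al.~\cite{he22} for corrupted bandits. Zhou and Gu~\cite{zhou} combined them
with variance weights. We use them with neither a cap nor a variance term. Zhao
et al.~\cite{zhao23} replace per-sample variance estimates by sums of squared
residuals, in a multi-layer algorithm for linear bandits and linear mixture
MDPs. We borrow that idea, and Lemma~\ref{lem:emp} is an empirical relative of
their Freedman-type inequality.

\paragraph{Linear MDPs}
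Optimistic least-squares value iteration and its covering argument come from Jin
et al.~\cite{jin}, and determinant doubling from~\cite{abbasi}. From He et
al.~\cite{he23} we keep monotone, rarely updated value functions, and the plan
of paying the covering cost only on a small difference of value functions. The
recursion with factor $1+1/H$ is familiar from tabular RL~\cite{azar}. Zhao et
al.~\cite{zhao26} have already removed the $K^{1/4}$ term of~\cite{huang} for
known deterministic rewards, by a different argument.

\section{Preliminaries}\label{sec:pre}

\subsection{Heavy-Tailed Linear Bandits}

\begin{definition}[Online regression]\label{def:reg}
Fix a filtration and an unknown $\theta^*\in\cB_d(B)$. We observe
$y_t=\ip{\phi_t}{\theta^*}+\varepsilon_t$, where $\phi_t\in\cB_d(L)$ is
predictable, $\varepsilon_t$ is adapted, $\EE_{t-1}\varepsilon_t=0$ and
$\EE_{t-1}|\varepsilon_t|^p=\nu_t^p$.
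\end{definition}

In the bandit problem the learner picks $\phi_t$ from a given set
$\cD_t\subseteq\cB_d(L)$ and observes $y_t$ and $\nu_t$. Its regret is
$\Reg(T)=\sum_{t\le T}\max_{\phi\in\cD_t}\ip{\phi-\phi_t}{\theta^*}$.

\subsection{Linear MDPs with Heavy-Tailed Rewards}\label{sec:premdp}

Consider an episodic MDP with horizon $H$, action set $\cA$, mean rewards $r_h$
and transition kernels $\PP_h$. We write $[\PP_hf](s,a)$ and
$[\mathbb{V}_hf](s,a)$ for the mean and variance of $f$ at the next state. The
value functions satisfy $Q_h^\pi=r_h+\PP_hV^\pi_{h+1}$ and
$Q_h^*=r_h+\PP_hV^*_{h+1}$, and vanish at step $H+1$. In episode $k$ the learner
runs a policy $\pi^k$ from an initial state $s_{k,1}$, and
$\Reg(K)=\sum_{k\le K}(V_1^*-V_1^{\pi^k})(s_{k,1})$.

\begin{definition}[Linear MDP]
There are known features $\phi(s,a)\in\cB_d(1)$, unknown vectors
$\theta_h^*\in\cB_d(B)$ and unknown vector measures $\mu_h^*$ such that
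$r_h=\ip{\phi}{\theta_h^*}$ and
$\PP_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h^*(\cdot)}$. The measures satisfy
$\|\int f\,d\mu_h^*\|\le\sqrt d\,\|f\|_\infty$, and $B$ is known.
\end{definition}

Since $\PP_h$ has total mass one, $\phi(s,a)$ is never zero.

\begin{assumption}[Heavy-tailed rewards]\label{ass:tail}
Given the past and the current pair $(s,a)$, the reward at step $h$ is
distributed as $r_h(s,a)+\varepsilon_h(s,a)$, where $\EE\varepsilon_h=0$. For
known $\epsilon,\epsilon',\nu_R,\nu_{R^\epsilon}$,
\[
\nu_h(s,a)^p:=\EE|\varepsilon_h(s,a)|^p\le\nu_R^p,\qquad
\EE\big||\varepsilon_h(s,a)|^p-\nu_h(s,a)^p\big|^{p'}\le\nu_{R^\epsilon}^{p'} .
\]
\end{assumption}

\begin{assumption}[Bounded returns]\label{ass:bdd}
For every policy $\pi$ and initial state:
(1) each $Q^\pi_h$ takes values in $[0,\cH]$, with $\cH$ known;\footnote{In
\cite{huang} this is stated for the sum of mean rewards along a trajectory. The
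algorithm and proofs there use it in the form given here, at every step $h$.}
(2) $\sum_h\nu_h(s_h,a_h)^2\le\cU$;
(3) $\mathrm{Var}\big(\sum_hr_h(s_h,a_h)\big)\le\cV$.
\end{assumption}

Let $\EE^k$ average over a trajectory of $\pi^k$ started at $s_{k,1}$. The
instance-dependent quantities of~\cite{huang} are
\[
\cU^*=\min\Big\{\frac1K\sum_{k,h}\EE^k\nu_h(s_h,a_h)^2,\ \cU\Big\},\qquad
\cV^*=\min\Big\{\frac1K\sum_{k,h}\EE^k[\mathbb{V}_hV^*_{h+1}](s_h,a_h),\ \cV\Big\}.
\]
By (2), the minimum defining $\cU^*$ is attained by its first entry.

\begin{remark}
Two further assumptions are made in~\cite{huang}: rewards are independent of the
next state, and $\nu_h^p=\ip{\phi}{\psi^*_h}$ for some $\psi_h^*\in\cB_d(W)$. We
use neither.
\end{remark}

\section{Adaptive Huber Regression}\label{sec:huber}

We recall the estimator of~\cite{huang}. The Huber loss $\ell_\tau$ is
determined by $\ell_\tau(0)=0$ and $\ell'_\tau(x)=x_{[-\tau,\tau]}$. Fix $T$,
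$\delta\in(0,1)$, $\lambda,\smin,b>0$, and predictable $\hat\nu_t$ with
$\nu_t\le b\hat\nu_t$. Put
\[
\kappa=d\log\Big(1+\frac{TL^2}{d\lambda\smin^2}\Big),\quad
\iota_0=\log\frac{2T^2}{\delta},\quad
\tau_0=\frac{\sqrt{2\kappa}\,b(\log3T)^\alpha}{\iota_0^{1/p}},
\]
and $c_0=(23\iota_0)^{-1/2}$, $c_1=(\log 3T)^{2\alpha}/(48\iota_0^{2/p})$.
Starting from $H_0=\lambda I$, define
\begin{gather*}
\sigma_t=\max\Big\{\hat\nu_t,\ \smin,\ \frac{\|\phi_t\|_{H_{t-1}^{-1}}}{c_0},\
\frac{\sqrt{LB}\,\|\phi_t\|_{H_{t-1}^{-1}}^{1/2}}{(2\kappa b^2c_1)^{1/4}}\Big\},
\qquad H_t=H_{t-1}+\frac{\phi_t\phi_t^\top}{\sigma_t^2},\\
w_t=\frac{\|\phi_t\|_{H_{t-1}^{-1}}}{\sigma_t},\qquad
\tau_t=\tau_0t^\alpha\frac{\sqrt{1+w_t^2}}{w_t}.
\end{gather*}
The estimate $\theta_t$ is the minimizer over $\cB_d(B)$ of
\[
L_t(\theta)=\frac\lambda2\|\theta\|^2+
\sum_{s\le t}\ell_{\tau_s}\Big(\frac{y_s-\ip{\phi_s}{\theta}}{\sigma_s}\Big).
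\]

\begin{theorem}\label{thm:huber}
In the setting of Definition~\ref{def:reg}, with probability at least
$1-\delta$, for all $t\le T$,
\[
\|\theta_t-\theta^*\|_{H_t}\le\sqrt\lambda B+
14\,t^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{2\kappa}\,b\,
(\log3T)^{\frac{1-\epsilon}{2(1+\epsilon)}}
\Big(\log\frac{2T^2}{\delta}\Big)^{\frac\epsilon{1+\epsilon}}
=\sqrt\lambda B+14\tau_0\iota_0t^\alpha .
\]
\end{theorem}
\begin{proof}
The optimality condition for $\theta_t$ is that of ridge regression, except that
large noise values are replaced by bounded ones. Lemma~\ref{lem:path} then
bounds the error by a scalar sum. The details are in Appendix~\ref{app:huber}.
\end{proof}

The next inequality is also the basis of the MDP analysis.

\begin{lemma}[Pathwise inequality]\label{lem:path}
Let $0\prec A_1\preceq A_2\preceq\cdots$, let $\|v_s\|_{A_s^{-1}}\le1$, and let
$S_t=\sum_{s\le t}\zeta_sv_s$ with $\zeta_s\in\RR$. Then
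\[
\|S_t\|_{A_t^{-1}}\le1+\sum_{s\le t}\Big(g_s\zeta_s+\frac{\zeta_s^2}2\Big),
\qquad\text{where}\quad
g_s=\frac{S_{s-1}^\top A_s^{-1}v_s}{\sqrt{1+\|S_{s-1}\|_{A_s^{-1}}^2}}\in[-1,1].
\]
\end{lemma}
\begin{proof}
Let $\Phi_0=1$ and $\Phi_s=(1+\|S_s\|^2_{A_s^{-1}})^{1/2}$. The denominator $F$
of $g_s$ satisfies $1\le F\le\Phi_{s-1}$. By concavity of the square root,
\[
\Phi_s\le\sqrt{F^2+2Fg_s\zeta_s+\zeta_s^2}
\le F+g_s\zeta_s+\frac{\zeta_s^2}{2F}
\le\Phi_{s-1}+g_s\zeta_s+\frac{\zeta_s^2}2 .
\]
Sum over $s\le t$.
\end{proof}

If $A_s,v_s$ are predictable and $\zeta_s$ is adapted, then $g_s$ is predictable.

\section{Linear Bandits}\label{sec:bandit}

\subsection{Algorithm Description}

\textsc{Heavy-OFUL}~\cite{huang} runs the estimator above with
$\hat\nu_t=\nu_t$, $b=1$, $\lambda=d/B^2$ and $\smin=T^{-1/2}$. Let
$\beta_t=3\sqrt\lambda B+24\tau_0\iota_0t^\alpha$, $\cC_0=\cB_d(B)$ and
$\cC_t=\{\theta:\|\theta-\theta_t\|_{H_t}\le\beta_t\}$. In round $t$ it plays
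the $\phi\in\cD_t$ with the largest value of
$\max_{\theta\in\cC_{t-1}}\ip\phi\theta$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:bandit}
With probability at least $1-\delta$, \textsc{Heavy-OFUL} satisfies
\[
\Reg(T)=\tO\Big(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}
\Big(\sqrt{\textstyle\sum_{t\le T}\nu_t^2}+1+LB\Big)\Big).
\]
\end{theorem}
\begin{proof}
This is the usual optimism argument, given in Appendix~\ref{app:bandit}.
\end{proof}

This is the bound of~\cite{huang}, where $LB$ is treated as a constant.

\section{Linear MDPs}\label{sec:mdp}

\subsection{Algorithm Description}

Write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$. Algorithm~\ref{alg} uses the parameters
\begin{gather*}
\rho=B+\sqrt d\,\cH+2\nu_R+\nu_{R^\epsilon}^{1/p}K^{1/(pp')},\qquad
\gamma=2d\log_2(1+K),\qquad J=1+\lfloor H\gamma\rfloor,\\
\iota=1+\log(HK/\delta),\qquad D=\iota+2d^2J\log(9dK^2\rho/\cH)=\tO(d^3H).
\end{gather*}

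\paragraph{Weighted regression}
The observed reward $R_{k,h}$ is clipped to
$\bar R_{k,h}=(R_{k,h})_{[-2\rho,2\rho]}$. Starting from $\Lambda_{0,h}=I$, set
\begin{equation}\label{eq:design}
\omega_{k,h}=\|\phi_{k,h}\|_{\Lambda_{k-1,h}^{-1}},\qquad
v_{k,h}=\frac{\phi_{k,h}}{\omega_{k,h}},\qquad
\Lambda_{k,h}=\Lambda_{k-1,h}+\frac{\phi_{k,h}\phi_{k,h}^\top}{\omega_{k,h}} .
\end{equation}
Thus $\|v_{i,h}\|_{\Lambda_{k,h}^{-1}}\le1$ whenever $i\le k$. Ridge regression
with weights $1/\omega_{i,h}$ gives
\begin{equation}\label{eq:w}
\hat w_{k,h}=\Lambda_{k-1,h}^{-1}\sum_{i<k}v_{i,h}
\big(\bar R_{i,h}+V^k_{h+1}(s_{i,h+1})\big).
\end{equation}

\paragraph{Confidence radius}
Let $\xi_{i,h}=\bar R_{i,h}+V^i_{h+1}(s_{i,h+1})-V^i_h(s_{i,h})$ be the
temporal-difference error seen in episode $i$. The radius $\beta_{k,h}$ is the
smaller of $4K\rho$ and
\begin{equation}\label{eq:beta}
4\sqrt{\iota\sum_{i<k}\xi_{i,h}^2}
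+4\sqrt{D\sum_{i<k}(V^k_{h+1}-V^i_{h+1})^2(s_{i,h+1})}
+29\rho\iota+14\cH D .
\end{equation}
The first term measures the noise. The second measures how far the value
function has moved since each sample was taken.

\begin{algorithm}[t]
\caption{\algo}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\Lambda_{0,h}=I$ and $Q^0_h\equiv\cH$ for all $h$, and $V^k_{H+1}\equiv0$ for all $k$.
\FOR{$k=1,\dots,K$}
\IF{$k=1$, or $\det\Lambda_{k-1,h}\ge2\det\Lambda_{\kl-1,h}$ for some $h$}
\STATE Set $\kl=k$ and call $k$ an \emph{update episode}.
\FOR{$h=H,\dots,1$}
\STATE $Q^k_h=\min\big\{Q^{k-1}_h,\ \big(\ip{\phi}{\hat w_{k,h}}+\beta_{k,h}\|\phi\|_{\Lambda_{k-1,h}^{-1}}\big)_{[0,\cH]}\big\}$ and $V^k_h=\max_aQ^k_h(\cdot,a)$.
\ENDFOR
\ELSE
\STATE Set $Q^k_h=Q^{k-1}_h$ and $V^k_h=V^{k-1}_h$ for all $h$.
\ENDIF
\STATE Run a deterministic greedy policy $\pi^k$ for $Q^k$, and update each $\Lambda_{k,h}$ by \eqref{eq:design}.
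\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}

There are at most $J$ update episodes (Lemma~\ref{lem:design}), so evaluating a
value function at one state takes $O(|\cA|Jd^2)$ operations. An update requires
$O(HK)$ evaluations, and an episode requires $O(H)$. Inverses and determinants
are maintained by rank-one formulas. The total cost is $\tO(d^4|\cA|H^3K)$. This
is the cost in~\cite{huang} without the term for solving Huber regressions.

\subsection{Regret Bound}

\begin{theorem}\label{thm:mdp}
In the setting of Section~\ref{sec:premdp}, for any $\delta\in(0,1)$, with
probability at least $1-5\delta$, \algo{} satisfies
\[
\Reg(K)=\tO\Big(d\sqrt{H\cU^*}K^{\frac1p}+d\sqrt{H\cV^*K}
+\nu_{R^\epsilon}^{\frac1p}dHK^{\frac1{pp'}}+(\nu_R+B)dH+d^5H^3\cH\Big).
\]
\end{theorem}
\begin{proof}
The radius is valid whether or not earlier value functions were accurate. The
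regret is then controlled by $\gamma$ times the sum of the radii over the $H$
steps, and a single quadratic inequality closes the argument. The details are in
Appendix~\ref{app:mdp}.
\end{proof}

\begin{remark}
In our notation, the full bound of~\cite{huang}, stated with probability
$1-16\delta$, is
\begin{align*}
\tO\Big(&d\sqrt{H\cU^*}K^{\frac1p}+d\sqrt{H\cV^*K}
+\nu_{R^\epsilon}^{\frac1p}d^{1+\frac1p}H^{1+\alpha}K^{\frac1{pp'}+\alpha}
+(\nu_R+\max\{B,W\})dHK^\alpha\\
&+d^5H^3\cH+\sqrt{d^7H^{3.5}\cH^2}K^{\frac14}
+\big(d^{2+\epsilon}H^{\frac{1+\epsilon}2}\cH^\epsilon K^{\frac{1-\epsilon}2}\big)^{\frac1\epsilon}\Big).
\end{align*}
Since $\alpha\ge0$, each of its first five terms is at least the corresponding
term of Theorem~\ref{thm:mdp}. Hence our bound implies this one for all values
of the parameters.
\end{remark}

\section{Conclusion}

Two observations shorten the analysis of heavy-tailed rewards. In adaptive Huber
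regression, an outlier can be paid for directly in the optimality condition, so
one scalar supermartingale gives the confidence bound. In linear MDPs,
inverse-uncertainty weights make the radius depend on the noise only through
observable sums. One regression per step then suffices for the
instance-dependent regret bound.

\appendix

\section{Proof of Theorem~\ref{thm:huber}}\label{app:huber}

Define
\[
A_s=\tau_0^2s^{2\alpha}H_s,\qquad v_s=\frac{\tau_s\phi_s}{\sigma_s},\qquad
\zeta_s=\frac{\varepsilon_s}{\sigma_s\tau_s}.
\]
The matrices $A_s$ are nondecreasing, and $\EE_{s-1}\zeta_s=0$. A round with
$\phi_s=0$ affects neither $H_t$ nor $\theta_t$. For such a round we read
$\tau_s=\infty$, $v_s=0$ and $\zeta_s=0$.

\paragraph{Consequences of the parameters.}
Let $u_s=\|\phi_s/\sigma_s\|_{H_s^{-1}}$. The Sherman--Morrison formula gives
$u_s^2=w_s^2/(1+w_s^2)$. Hence $\tau_s=\tau_0s^\alpha/u_s$ and
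$\|v_s\|_{A_s^{-1}}\le1$. Also
\[
\sum_{s\le T}u_s^2\le\sum_{s\le T}\log(1+w_s^2)=\log\det(H_T/\lambda)\le\kappa,
\]
by the AM--GM inequality for the eigenvalues. Since $\alpha p=1-p/2$, H\"older's
inequality yields
\begin{equation}\label{eq:budget}
\sum_{s\le T}\EE_{s-1}|\zeta_s|^p
\le\frac{b^p}{\tau_0^p}\sum_{s\le T}u_s^ps^{-(1-p/2)}
\le\frac{b^p}{\tau_0^p}\kappa^{p/2}(\log3T)^{1-p/2}
=2^{-p/2}\iota_0\le\frac{\iota_0}{\sqrt2}.
\end{equation}
Finally, $2\kappa b^2c_1=\tau_0^2/48$, so the last entry in the definition of
$\sigma_s$ gives
\begin{equation}\label{eq:thr}
\sigma_s\tau_s\ge\tau_0\sigma_s^2/\|\phi_s\|_{H_{s-1}^{-1}}\ge\sqrt{48}\,LB\ge4LB .
\end{equation}

\paragraph{A pathwise error bound.}
Fix $t$, and let $\Delta=\theta_t-\theta^*$ and
$m_s=\ip{\phi_s}{\Delta}/(\sigma_s\tau_s)$. By \eqref{eq:thr}, $|m_s|\le1/2$.
Therefore
\[
z_s:=m_s+(\zeta_s-m_s)_{[-1,1]}
\]
equals $\zeta_s$ when $|\zeta_s|\le1/2$, and $|z_s|\le3/2$ always. Because
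$H_t\Delta=\lambda\Delta+\sum_{s\le t}m_sv_s$,
\[
\nabla L_t(\theta_t)=\lambda\theta_t-\sum_{s\le t}(\zeta_s-m_s)_{[-1,1]}v_s
=H_t\Delta+\lambda\theta^*-\sum_{s\le t}z_sv_s .
\]
Optimality over the ball gives $\ip{\nabla L_t(\theta_t)}{\Delta}\le0$. By the
Cauchy--Schwarz inequality,
\[
\|\Delta\|_{H_t}\le\sqrt\lambda B+\tau_0t^\alpha\Big\|\sum_{s\le t}z_sv_s\Big\|_{A_t^{-1}} .
\]
Apply Lemma~\ref{lem:path} to the adapted coefficients
$\zeta_s\mathbf 1\{|\zeta_s|\le1/2\}$, and the triangle inequality to the
remaining terms. This gives
\begin{equation}\label{eq:scalar}
\|\Delta\|_{H_t}\le\sqrt\lambda B+\tau_0t^\alpha\Big(1+\sum_{s\le t}X_s\Big),\qquad
X_s=\begin{cases}g_s\zeta_s+\zeta_s^2/2,&|\zeta_s|\le1/2,\\ 3/2,&|\zeta_s|>1/2.\end{cases}
\end{equation}
Here $g_s\in[-1,1]$ is predictable, and $X_s$ does not depend on $t$.

\paragraph{One supermartingale.}
We claim that $e^{X_s}\le1+g_s\zeta_s+16|\zeta_s|^p$. If $|\zeta_s|\le1/2$, then
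$|X_s|\le\frac54|\zeta_s|\le1$, so
$e^{X_s}\le1+X_s+X_s^2\le1+g_s\zeta_s+3\zeta_s^2$, which suffices. If
$|\zeta_s|>1/2$, then $16|\zeta_s|^p\ge8|\zeta_s|$, so the right side of the
claim is at least $1+7|\zeta_s|>4.5>e^{3/2}$.

It follows that $\EE_{s-1}e^{X_s}\le\exp(16\,\EE_{s-1}|\zeta_s|^p)$. By
Lemma~\ref{lem:ville} and \eqref{eq:budget}, with probability at least
$1-\delta$, for all $t\le T$,
\[
1+\sum_{s\le t}X_s\le1+8\sqrt2\,\iota_0+\log\frac1\delta\le14\iota_0 ,
\]
where we used $\iota_0\ge\log2$. Substituting in \eqref{eq:scalar} proves the
theorem. \qed

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

This step is as in~\cite{huang}. On the event of Theorem~\ref{thm:huber}, every
$\cC_t$ contains $\theta^*$. By optimism, the regret of round $t$ is at most
$2\beta_T\|\phi_t\|_{H_{t-1}^{-1}}=2\beta_T\sigma_tw_t$. Since $w_t\le c_0\le1$,
we have $\sum_tw_t^2\le2\sum_t\log(1+w_t^2)\le2\kappa$.

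If $\sigma_t$ equals the third entry of its maximum, then $w_t=c_0$ and
$\sigma_tw_t\le L/\sqrt\lambda$. If it equals the fourth, then
$\sigma_t=\sqrt{48}LBw_t/\tau_0$. So in every case
\[
\sigma_tw_t\le(\nu_t+\smin)w_t+\Big(\frac{L}{c_0^2\sqrt\lambda}+\frac{\sqrt{48}LB}{\tau_0}\Big)w_t^2 .
\]
Summing and using the Cauchy--Schwarz inequality,
\[
\Reg(T)\le2\beta_T\Big[\sqrt{2\kappa}\Big(\sqrt{\textstyle\sum_t\nu_t^2}+1\Big)
+2\kappa LB\Big(\frac{23\iota_0}{\sqrt d}+\frac{\sqrt{48}}{\tau_0}\Big)\Big].
\]
It remains to insert $\kappa=\tO(d)$, $\kappa/\tau_0=\tO(\sqrt d)$ and
$\beta_T=\tO(\sqrt d\,T^\alpha)$. \qed

\section{Proof of Theorem~\ref{thm:mdp}}\label{app:mdp}

We write $r_{k,h}=r_h(s_{k,h},a_{k,h})$ and
$\PP_{k,h}f=[\PP_hf](s_{k,h},a_{k,h})$. By construction, $V^k_h$ takes values in
$[0,\cH]$, is nonincreasing in $k$, and is determined before episode $k$. Note
also that $\cH\le\rho$.

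\subsection{Weights and Clipping}

\begin{lemma}\label{lem:design}
For each $h$ we have $\sum_{k\le K}\omega_{k,h}\le\gamma$. There are at most $J$
update episodes. If $k'$ is the last update episode with $k'\le k$, then
$\|\phi_{k,h}\|_{\Lambda_{k'-1,h}^{-1}}\le\sqrt2\,\omega_{k,h}$.
\end{lemma}
\begin{proof}
Drop the index $h$. From $\omega_k\ge\|\phi_k\|/\|\Lambda_{k-1}\|^{1/2}$ we get
$\|\Lambda_k\|\le\|\Lambda_{k-1}\|+\|\Lambda_{k-1}\|^{1/2}$. By induction
$\|\Lambda_k\|\le(1+k)^2$, so $\log_2\det\Lambda_K\le\gamma$. Since
$\omega_k\le1$,
\[
\det\Lambda_k=(1+\omega_k)\det\Lambda_{k-1}\ge2^{\omega_k}\det\Lambda_{k-1},
\]
which proves the first claim. Between consecutive updates, the product of the
$H$ determinants at least doubles. It lies in $[1,2^{H\gamma}]$, which proves
the second. For the third, the eigenvalues of
$\Lambda_{k'-1}^{-1/2}\Lambda_{k-1}\Lambda_{k'-1}^{-1/2}$ are at least $1$ and
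have product at most $2$. Hence $\Lambda_{k-1}\preceq2\Lambda_{k'-1}$.
\end{proof}

\begin{lemma}\label{lem:clip}
Fix $(h,s,a)$ and abbreviate $r=r_h(s,a)$, $\nu=\nu_h(s,a)$,
$\varepsilon=\varepsilon_h(s,a)$ and $\bar R=(r+\varepsilon)_{[-2\rho,2\rho]}$.
Then
\[
|\EE\bar R-r|\le4\rho/K,\qquad \EE(\bar R-r)^2\le3\rho^2/K+3K^{2\alpha}\nu^2 .
\]
\end{lemma}
\begin{proof}
Since $|r|\le B\le\rho$, clipping changes the reward by at most
$|\varepsilon|\mathbf 1\{|\varepsilon|>\rho\}$. If $|\varepsilon|>\rho$, then
$|\varepsilon|^p\ge2\nu^p$, so
\[
|\varepsilon|\le\rho^{1-pp'}|\varepsilon|^{pp'}
\le4\rho^{1-pp'}\big||\varepsilon|^p-\nu^p\big|^{p'} .
\]
The bias is therefore at most $4\rho^{1-pp'}\nu_{R^\epsilon}^{p'}\le4\rho/K$.
Next, $|\bar R-r|\le\min\{|\varepsilon|,3\rho\}$, so
\[
\EE(\bar R-r)^2\le3\rho^{2-p}\nu^p=3(\rho^2/K)^{1-p/2}(K^{2\alpha}\nu^2)^{p/2}.
\]
A weighted geometric mean of two numbers is at most their sum.
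\end{proof}

\subsection{High-Probability Events}

Let $w^*_{k,h}=\theta_h^*+\int V^k_{h+1}\,d\mu_h^*$. Then
$\ip\phi{w^*_{k,h}}=r_h+\PP_hV^k_{h+1}$ and $\|w^*_{k,h}\|\le\rho$.

\begin{lemma}\label{lem:conf}
With probability at least $1-2\delta$, for every update episode $k$ and every
$h$, we have $\|\hat w_{k,h}-w^*_{k,h}\|_{\Lambda_{k-1,h}}\le\beta_{k,h}$.
\end{lemma}
\begin{proof}
Fix $h$, write $s_i'=s_{i,h+1}$ and $V^i=V^i_{h+1}$, and drop the index $h$
elsewhere. Use the filtration whose $(i-1)$-st $\sigma$-field contains
everything observed up to and including $(s_{i,h},a_{i,h})$. Then $v_i$,
$\Lambda_i$ and $V^i$ are predictable. By \eqref{eq:design} and \eqref{eq:w},
\[
\Lambda_{k-1}(\hat w_k-w_k^*)=-w_k^*+\sum_{i<k}v_i\big(\bar R_i-r_i+V^k(s_i')-\PP_iV^k\big).
\]
Each bracket is at most $4\rho$ in absolute value, so
$\|\hat w_k-w_k^*\|_{\Lambda_{k-1}}\le4K\rho$ always. To obtain \eqref{eq:beta},
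split the bracket as
\[
(\EE_{i-1}\bar R_i-r_i)+(\xi_i-\EE_{i-1}\xi_i)+\big((V^k-V^i)(s_i')-\PP_i(V^k-V^i)\big).
\]
With Lemma~\ref{lem:clip} this gives
\begin{equation}\label{eq:split}
\|\hat w_k-w_k^*\|_{\Lambda_{k-1}}\le5\rho+
\Big\|\sum_{i<k}v_i(\xi_i-\EE_{i-1}\xi_i)\Big\|_{\Lambda_{k-1}^{-1}}+Z_k(V^k),
\end{equation}
where
\[
Z_k(f)=\Big\|\sum_{i<k}v_i\big((f-V^i)(s_i')-\PP_i(f-V^i)\big)\Big\|_{\Lambda_{k-1}^{-1}}.
\]
Since $|\xi_i|\le3\rho$, Lemma~\ref{lem:emp} with $q=\iota$ bounds the middle
term of \eqref{eq:split} by $4(\iota\sum_{i<k}\xi_i^2)^{1/2}+24\rho\iota$ for
all $k$, except with probability $\delta/H$.

For the last term we use a net. Every $V^k$ has the form
\[
s\mapsto\max_a\min_{j\le J}\big(\ip{\phi(s,a)}{x_j}+\|M_j\phi(s,a)\|\big)_{[0,\cH]},
\]
where the pairs $(x_j,M_j)=(\hat w,\beta\Lambda^{-1/2})$ come from the updates
so far, repeated if necessary. For $h=H$ all pairs are zero. Every entry lies in
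$[-4K\rho,4K\rho]$, because $\beta\le4K\rho$, $\Lambda\succeq I$ and
$\|\hat w\|\le\|\hat w\|_\Lambda\le3K\rho$. Moving each entry by at most
$\cH/(2dK)$ changes the function by at most $\cH/K$. Hence these functions have
a deterministic $(\cH/K)$-net $\cN$ in the supremum norm, consisting of
$[0,\cH]$-valued functions, with
\[
|\cN|\le(9dK^2\rho/\cH)^{(d^2+d)J}\le e^{D-\iota}.
\]
For each $f\in\cN$, apply Lemma~\ref{lem:emp} to $Y_i=(f-V^i)(s_i')$ with
$M=\cH$ and $q=D$. The total failure probability is at most $\delta/H$. Outside
that event, choosing $f\in\cN$ within $\cH/K$ of $V^k$ gives
\begin{align*}
Z_k(V^k)\le Z_k(f)+2\cH
&\le4\sqrt{D\textstyle\sum_{i<k}(f-V^i)^2(s_i')}+10\cH D\\
&\le4\sqrt{D\textstyle\sum_{i<k}(V^k-V^i)^2(s_i')}+14\cH D .
\end{align*}
Substitute both bounds in \eqref{eq:split}, and take a union bound over $h$.
\end{proof}

Next define the gaps
\[
\Delta_{k,h}=|V^k_h-V^{\pi^k}_h|(s_{k,h})\in[0,\cH],\qquad
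G_h=\sum_{k\le K}\Delta_{k,h},\qquad G=\max_hG_h ,
\]
so that $G_{H+1}=0$. Let $V^\circ$ stand either for $V^*$ in all episodes, or
for $V^{\pi^k}$ in episode $k$. Let $N$ be the smaller of the two resulting
values of
\begin{equation}\label{eq:N}
\sum_{k,h}\Big[(\bar R_{k,h}-r_{k,h})^2+
\big(V^\circ_{h+1}(s_{k,h+1})-\PP_{k,h}V^\circ_{h+1}\big)^2\Big].
\end{equation}

\begin{lemma}\label{lem:sums}
With probability at least $1-3\delta$,
\begin{gather}
\sum_k\PP_{k,h}|V^k_{h+1}-V^{\pi^k}_{h+1}|\le(1+1/H)G_{h+1}+2H\cH\iota
\quad\text{for all }h,\label{eq:next}\\
N\le6K^{2/p}\cU^*+2K\cV^*+16H\rho^2\iota.\label{eq:Nbound}
\end{gather}
\end{lemma}
\begin{proof}
For each $h$, Lemma~\ref{lem:mult}(b) applied to $\Delta_{k,h+1}$ gives
\eqref{eq:next}, except with probability $e^{-\iota}\le\delta/H$.

For \eqref{eq:Nbound}, each episode contributes between $0$ and $10H\rho^2$ to
\eqref{eq:N}. We sum the conditional means of these contributions, given the
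start of each episode. By Lemma~\ref{lem:clip} and $1+2\alpha=2/p$, the reward
terms give at most $3H\rho^2+3K^{2/p}\cU^*$. For $V^\circ=V^*$, the value terms
give $\sum_{k,h}\EE^k[\mathbb V_hV^*_{h+1}](s_h,a_h)$. For $V^\circ=V^{\pi^k}$
they give at most $K\cV$, because the Bellman equation expresses
\[
\sum_hr_{k,h}-V_1^{\pi^k}(s_{k,1})
=\sum_h\big(V^{\pi^k}_{h+1}(s_{k,h+1})-\PP_{k,h}V^{\pi^k}_{h+1}\big)
\]
as a sum of orthogonal martingale differences. Apply Lemma~\ref{lem:mult}(a)
with $x=\iota$ to both choices, and keep the smaller bound.
\end{proof}

\subsection{Regret Analysis}

We work on the events of Lemmas~\ref{lem:conf} and~\ref{lem:sums}. The rest of
the proof is deterministic.

\paragraph{Optimism.}
In an update episode, Lemma~\ref{lem:conf} gives, at every state and action,
\[
0\le\ip\phi{\hat w_{k,h}}+\beta_{k,h}\|\phi\|_{\Lambda_{k-1,h}^{-1}}
-(r_h+\PP_hV^k_{h+1})\le2\beta_{k,h}\|\phi\|_{\Lambda_{k-1,h}^{-1}} .
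\]
Since $Q_h^*\in[0,\cH]$, induction on $k$ and backward induction on $h$ show
that $Q^k_h\ge Q^*_h$. Hence $\Reg(K)\le G$. The quantity clipped in
Algorithm~\ref{alg} is at least $Q_h^*\ge0$, so clipping cannot increase it.
Thus, in an update episode,
\begin{equation}\label{eq:upper}
Q^k_h\le r_h+\PP_hV^k_{h+1}+2\beta_{k,h}\|\phi\|_{\Lambda_{k-1,h}^{-1}} .
\end{equation}

\paragraph{Gaps in terms of radii.}
Let $\bar\beta_h$ be the largest radius used at step $h$. Apply \eqref{eq:upper}
at the last update episode up to $k$, subtract
$Q_h^{\pi^k}=r_h+\PP_hV_{h+1}^{\pi^k}$, and use Lemma~\ref{lem:design}. This
gives
\[
\Delta_{k,h}\le\PP_{k,h}(V^k_{h+1}-V^{\pi^k}_{h+1})+3\bar\beta_h\omega_{k,h}.
\]
Summing over $k$ with \eqref{eq:next}, we get
$G_h\le(1+1/H)G_{h+1}+3\gamma\bar\beta_h+2H\cH\iota$. Since $(1+1/H)^H\le3$,
\begin{equation}\label{eq:G}
G\le9\gamma\sum_h\bar\beta_h+6H^2\cH\iota .
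\end{equation}

\paragraph{Radii in terms of gaps.}
For $i<k$ we have $V^{\pi^i}_{h+1}\le V^*_{h+1}\le V^k_{h+1}\le V^i_{h+1}$. So
the second sum in \eqref{eq:beta} is at most $\sum_i\Delta_{i,h+1}^2\le\cH G$.

For the first sum, take the $V^\circ$ that attains $N$, and put
$Q^\circ_h=r_h+\PP_hV^\circ_{h+1}$. Then
\begin{align*}
\xi_{k,h}={}&(\bar R_{k,h}-r_{k,h})+\big(V^\circ_{h+1}(s_{k,h+1})-\PP_{k,h}V^\circ_{h+1}\big)\\
&+(V^k_{h+1}-V^\circ_{h+1})(s_{k,h+1})-(Q^k_h-Q^\circ_h)(s_{k,h},a_{k,h}).
\end{align*}
The two quantities on the second line lie in $[0,\Delta_{k,h+1}]$ and
$[0,\Delta_{k,h}]$. The square of their difference is therefore at most
$\cH(\Delta_{k,h}+\Delta_{k,h+1})$. It follows that
$\sum_{k,h}\xi_{k,h}^2\le3N+6H\cH G$. By the Cauchy--Schwarz inequality over $h$
and $\iota\le D$,
\begin{equation}\label{eq:betasum}
\sum_h\bar\beta_h\le7\sqrt{\iota HN}+14H\sqrt{D\cH G}+29H\rho\iota+14H\cH D .
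\end{equation}

\paragraph{Solving for the gap.}
Insert \eqref{eq:betasum} in \eqref{eq:G}, and use the fact that
$G\le x\sqrt G+y$ implies $G\le x^2+2y$. Together with \eqref{eq:Nbound}, this
gives, with an absolute constant,
\[
\Reg(K)\le G=O\Big(\gamma\sqrt{\iota H\cU^*}\,K^{1/p}+\gamma\sqrt{\iota H\cV^*K}
+\gamma\iota H\rho+\gamma^2H^2\cH D\Big).
\]
The theorem follows from $\gamma=\tO(d)$, $D=\tO(d^3H)$ and the definition of
$\rho$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Ville's inequality~\cite{ville}]\label{lem:ville}
If $X_i$ is adapted and $\EE_{i-1}e^{X_i}\le1$, then for every $x\ge0$, with
probability at least $1-e^{-x}$, we have $\sum_{i\le k}X_i\le x$ for all $k$.
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $Y_1,\dots,Y_K\in[0,M]$ be adapted, let $m_i=\EE_{i-1}Y_i$, and let $x\ge0$.
Each of the following holds with probability at least $1-e^{-x}$:
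\[
\text{(a)}\ \ \sum_iY_i\le2\sum_im_i+Mx,\qquad
\text{(b)}\ \ \sum_im_i\le\Big(1+\frac1H\Big)\sum_iY_i+(H+1)Mx .
\]
\end{lemma}
\begin{proof}
Scale so that $M=1$. On $[0,1]$ we have $e^y\le1+2y$ and
$e^{-y/H}\le(1+y/H)^{-1}\le1-y/(H+1)$. So Lemma~\ref{lem:ville} applies to
$Y_i-2m_i$ and to $m_i/(H+1)-Y_i/H$.
\end{proof}

\begin{lemma}[Empirical Bernstein bound]\label{lem:emp}
Let $0\prec A_1\preceq A_2\preceq\cdots$ and $v_i$ be predictable, with
$\|v_i\|_{A_i^{-1}}\le1$. Let $Y_i$ be adapted with $|Y_i|\le M$, and let
$q\ge1$. With probability at least $1-Ke^{1-q}$, for all $k\le K$,
\[
\Big\|\sum_{i\le k}v_i(Y_i-\EE_{i-1}Y_i)\Big\|_{A_k^{-1}}
\le4\sqrt{q\sum_{i\le k}Y_i^2}+8Mq .
\]
\end{lemma}
\begin{proof}
Fix $c\ge8M$, and put $y_i=Y_i/c$ and $\zeta_i=y_i-\EE_{i-1}y_i$. With $g_i$
from Lemma~\ref{lem:path}, let $X_i=g_i\zeta_i+\zeta_i^2/2-3y_i^2$. Since
$|y_i|\le1/8$ and $|\zeta_i|\le1/4$, we have
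$|X_i|\le\frac98|\zeta_i|+\frac38|y_i|\le1$. Using
$\EE_{i-1}\zeta_i^2\le\EE_{i-1}y_i^2$ and Minkowski's inequality,
\[
\EE_{i-1}e^{X_i}\le1+\EE_{i-1}X_i+\EE_{i-1}X_i^2
\le1+\Big(-\frac52+\frac94\Big)\EE_{i-1}y_i^2\le1 .
\]
By Lemmas~\ref{lem:path} and~\ref{lem:ville}, with probability at least
$1-e^{1-q}$, the norm in the statement is at most $cq+\frac3c\sum_{i\le k}Y_i^2$
for all $k$.

Take a union bound over $c\in\{8Mj:j\in[K]\}$. For a given $k$, let
$c_*=(3\sum_{i\le k}Y_i^2/q)^{1/2}\le8MK$, and choose the smallest grid point
$c\ge c_*$. Then $c\le c_*+8M$, so the bound is at most $2c_*q+8Mq$. Finally,
$2\sqrt3\le4$.
\end{proof}

\end{document}
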